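# Nonparametric Regression under Endogenous Selection: Minimax Exponents under Hölder Stability

Claude

*Autonomous unpublished manuscript*

This paper studies how fast a regression function can be estimated when the outcome is selectively observed and selection is independent of the covariates given the outcome. Breunig, Mammen and Simoni [2018] recover the full-data rate under a Lipschitz condition, which bounds the regression error by the residual of the equation for the inverse selection probability. We replace it by a Hölder condition with exponent $\gamma\in(0,1]$ and analyze a split-sample estimator. We obtain a three-term rate for bounded outcomes, an inverse selection probability of smoothness above $1/2$, and polynomial sieve approximation errors for the regression function and the conditional expectation operator. On classes defined by piecewise polynomial approximation this rate is minimax, up to an at most polylogarithmic factor in one term. On these classes the full-data rate is attainable if and only if $\gamma$ reaches an explicit threshold. The threshold is below one when the operator is as smooth as the regression function. When $\gamma=1$, half of that smoothness is necessary and sufficient.

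*Keywords:* Endogenous selection, shadow variable, inverse probability weighting, conditional stability, split-sample instrumental variables, minimax rate.

*JEL classification:* C14, C26

## 1. Introduction

This paper is concerned with the best rate at which $\varphi(\cdot)=\mathbf E[Y^*|X=\cdot]$ can be estimated when the outcome $Y^*$ is recorded only if a binary indicator $\Delta$ equals one. The data are copies of $(\Delta,Y,X)$ with $Y=\Delta Y^*$. Selection may depend on the outcome, subject to

$$\Delta\perp\!\!\!\perp X\mid Y^*. \tag{1.1}$$

Let $g(\cdot)=1/\mathbb P(\Delta=1|Y^*=\cdot)$, and write $Th=\mathbf E[\Delta h(Y)|X=\cdot]$ and $Ah=\mathbf E[Yh(Y)|X=\cdot]$. Then

$$Tg=1,\qquad \varphi=Ag. \tag{1.2}$$

The first equation is generally ill-posed. The question is how much of this difficulty carries over to $\varphi$.

D'Haultfoeuille [2010] established identification through (1.2). The closest result to ours is Theorem 3.1 of Breunig, Mammen and Simoni [2018], henceforth BMS. With a sieve of dimension $k$ for $g$ and one of dimension $m$ for $\varphi$, their squared error is

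$$O_p\big(m^{-2a}+m/n+\|T(E_kg-g)\|_X^2\big). \tag{1.3}$$

Here $a$ is the smoothness of $\varphi$ divided by the dimension of $X$, and $E_kg$ is a sieve approximation of $g$. If the last term is negligible, (1.3) gives the full-data rate $n^{-2a/(2a+1)}$ of Stone [1982]. Three parts of their Assumption 5 matter here:

- Part (i) requires the functions $Th$ to be as smooth as $\varphi$.
- Part (iii) requires $g$ itself to be estimated at rate $1/k$.
- Part (iv) requires the Lipschitz bound $\|Ah\|_X\le C\|Th\|_X$.

The Lipschitz bound is restrictive. It already fails for truncated normal regression (Example 2.1).

Subsequent work has mostly dealt with other targets. Li et al. [2023] and Bennett et al. [2022] estimate scalar functionals without identifying the solution of the inverse problem. Breunig and Haan [2021] treat missing covariates, and Bücker [2026] considers weak instruments in a parametric response model. For general conditional moment equations, Ghassami et al. [2025] debias the estimation of the solution, and Han et al. [2026] give minimax rates for it under drifting operators. In the related target shift model, Liu and Guo [2026] obtain the usual kernel regression rate if the weights satisfy a source condition and are learned from a sufficiently large separate sample. We are not aware of a result that determines when the full-data rate for $\varphi$ is attainable under (1.1), or what replaces it otherwise.

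In this paper we assume only the Hölder bound $\|Ah\|_X\le L\|Th\|_X^\gamma\|h\|_{\mathcal H}^{1-\gamma}$, on a space $\mathcal H$ of smoothness $\beta>1/2$ that contains $g$. The functions $Th$ may have any smoothness index $b\in(0,a]$. For bounded outcomes and well-conditioned sieves, a suitably tuned estimator attains, at any prescribed confidence level, the rate

$$r_n=n^{-\frac{2a}{2a+1}}+n^{-\frac{4b\gamma}{4b+1}}+n^{-\frac{2s\gamma}{2s+\gamma}},\qquad s=\max(a,b+\beta). \tag{1.4}$$

This is our first main result. The second is a lower bound for the class defined by these assumptions, with a piecewise polynomial sieve and a Chebyshev–Sobolev space $\mathcal H$. It matches (1.4), except that the middle term is divided by $(\log\log n)^{2\beta}$ if $\gamma<1$ and by $(\log n)^{2\beta}$ if $\gamma=1$.

On this class, therefore, the full-data rate is attainable exactly when $\gamma\ge\gamma^*$, with $\gamma^*$ given in (4.1). If $b=a$, as in BMS, then $\gamma^*<1$, so their Lipschitz condition can be relaxed at no cost in the rate. If $\gamma=1$, as in BMS, their smoothness requirement on $T$ can be halved, but no further. We never need a rate for the estimation of $g$ itself.

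Our first step multiplies operator estimates from independent subsamples. This device comes from split-sample and jackknife instrumental variables (Angrist and Krueger [1995], Angrist et al. [1999]). Bibaut et al. [2024] and van der Laan et al. [2025] combine it with Tikhonov regularization for a discrete instrument with many levels. They minimize a cross-fold criterion, whereas we solve an unsymmetrized normal equation. The asymmetry lets us bound the error at regularization levels where the estimated operator need not be close to its mean in relative norm.

Section 2 presents the model and the stability condition. Section 3 introduces the estimator and derives its rates. Section 4 contains the lower bound. The proofs are collected in the appendix.

## 2. Identification and Stability

### 2.1. Setup and Main Assumptions

We observe $3n$ independent copies of $(\Delta,Y,X)$, divided into subsamples $I_1,I_2,I_3$ of size $n$. Fix a constant $L\ge1$. Let $\mathcal H$ be a given separable reproducing kernel Hilbert space of functions of $Y^*$, with a measurable kernel satisfying $\kappa(y,y)\le L$. Expressions such as $\Delta h(Y)$ and $Yh(Y)$ are zero when $\Delta=0$.

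**Assumption 1.** *Condition (1.1) holds, $\mathbf E|Y^*|^2\le L$, and $\mathbb P(\Delta=1|Y^*)>0$. Moreover, $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le L$.*

Equations (1.2) follow by conditioning on $(Y^*,X)$. Write $\|u\|_X^2=\mathbf E u^2(X)$, and let $\mathcal G$ be the Hilbert space with norm $\|h\|_{\mathcal G}^2=\mathbf E[\Delta h^2(Y)]$. Then $\|Th\|_X\le\|h\|_{\mathcal G}\le\sqrt L\|h\|_{\mathcal H}$.

**Assumption 2.** *For some $\gamma\in(0,1]$ and all $h\in\mathcal H$,*
$$\|Ah\|_X\le L\,\|Th\|_X^{\gamma}\,\|h\|_{\mathcal H}^{1-\gamma}.$$

Under Assumption 2, every solution of $Th=1$ in $\mathcal H$ satisfies $Ah=\varphi$, so $\varphi$ is identified. Inequalities of this form are known in inverse problems as conditional stability estimates (see, e.g., Cheng and Yamamoto [2000]). Assumption 5 (iv) of BMS is the case $\gamma=1$, imposed on all of $\mathcal G$.

### 2.2. Examples

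**Example 2.1** (Exponential families). Let $Y^*$ given $X=x$ have a density proportional to $e^{\eta(x)y}f_0(y)$ on $[-1,1]$. Both $\eta$ and the bounded density $f_0$ are unknown. Suppose that $\eta(X)$ takes values in $[0,1]$, with a density bounded away from zero and infinity. Truncated normal regression is the case $f_0(y)\propto e^{-y^2/2}$.

With $u_h(t)=\int e^{ty}h(y)f_0(y)g(y)^{-1}dy$ we have
$$Th=u_h(\eta)/u_g(\eta),\qquad Ah=u_h'(\eta)/u_g(\eta),\qquad e^{-1}\le u_g\le e.$$
Thus $\|Th\|_X$ and $\|Ah\|_X$ are equivalent to the $L^2[0,1]$ norms of $u_h$ and $u_h'$. Every derivative of $u_h$ is bounded by $C\|h\|_{\mathcal G}$. The interpolation inequality $\|u'\|_{L^2}\le C_k\|u\|_{L^2}^{1-1/k}\|u\|_{H^k}^{1/k}$ therefore gives Assumption 2 for every $\gamma<1$, with $L$ depending on $\gamma$.

The Lipschitz condition fails in every such model. It would make the $H^1$ and $L^2$ norms equivalent on $\{u_h:h\in\mathcal G\}$. This space is infinite dimensional by uniqueness of Laplace transforms, which contradicts the compactness of the embedding $H^1\subset L^2$. □

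**Example 2.2** (Severely ill-posed link conditions). Let $|Y^*|\le1$, and let $h_j$ be the coefficients of $h$ in the orthonormal polynomials of $\mathcal G$. Suppose that $\|Th\|_X^2$ is equivalent to $\sum_{j\ge1}\tau_jh_j^2$, where $\tau_j=\exp(-j^{2t})$. For every $t>0$ and $\gamma<1$ we have $\tau_{j-1}\le C\tau_j^\gamma$. The three-term recurrence and Hölder's inequality give
$$\|Ah\|_X^2\le C\sum_j\tau_{j-1}h_j^2\le C\|Th\|_X^{2\gamma}\|h\|_{\mathcal G}^{2-2\gamma}.$$
So Assumption 2 holds for all $t>0$. Example 3.1 of BMS obtains $\gamma=1$ for Legendre polynomials under the restriction $t\le1/2$. □

### 2.3. Notation

Let $(Mh)(y)=yh(y)$, so that $A=TM$. Adjoints of $T$ and $A$ are taken with $\mathcal H$ as the domain. For a Hilbert space element $V$, we write $V^*$ for the functional $\langle V,\cdot\rangle$. An unmarked norm is the norm of the ambient Hilbert space or the operator norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The relation $\asymp$ denotes equality up to constant factors.

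Sieve dimensions belong to a set $\mathcal M\subset\mathbb N$ that meets every interval $[x,Lx]$ with $x\ge1$. For $m\in\mathcal M$, let $f_m(x)\in\mathbb R^m$ be a vector of basis functions. Let $F_m$ be the $\|\cdot\|_X$-orthogonal projection onto their span.

## 3. Regression with Split-Sample Weights

### 3.1. The Estimator and its Risk

Choose $J,m\in\mathcal M$ and $\lambda>0$. Define operators $\widehat T_1,\widehat T_2:\mathcal H\to\mathbb R^J$ and a vector $\widehat r$ by
$$\widehat T_lh=\frac1n\sum_{i\in I_l}f_J(X_i)\Delta_ih(Y_i),\qquad \widehat r=\frac1n\sum_{i\in I_2}f_J(X_i).$$
The first-step estimator is
$$\widehat g=(\widehat T_1^*\widehat T_2+\lambda)^{-1}\widehat T_1^*\widehat r=\widehat T_1^*(\widehat T_2\widehat T_1^*+\lambda)^{-1}\widehat r, \tag{3.1}$$
with $\widehat g=0$ if the inverse does not exist. The second expression involves only a $J\times J$ linear system.

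The second step is the series regression of BMS, run on the third subsample:
$$\widehat\varphi(\cdot)=f_m(\cdot)^t\Big(\sum_{i\in I_3}f_m(X_i)f_m(X_i)^t\Big)^-\sum_{i\in I_3}f_m(X_i)Y_i\widehat g(Y_i). \tag{3.2}$$

**Assumption 3.** *For all $m\in\mathcal M$, we have $\sup_x\|f_m(x)\|^2\le Lm$, and the eigenvalues of $\mathbf E[f_m(X)f_m(X)^t]$ lie in $[1/L,L]$.*

Our first bound needs neither completeness nor stability. The cost of the first step enters through the finite rank operator
$$\Lambda=F_mA\,(T^*F_JT+\lambda)^{-1}A^*F_m.$$

**Theorem 3.1.** *Let Assumptions 1 and 3 hold, and let $\sqrt J/n\le\lambda\le1$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C\sqrt J/(n\lambda)+me^{-cn/m}$ such that*
$$\mathbf E\big[\|\widehat\varphi-\varphi\|_X^2\mathbb 1_\Omega\big]\le C\Big(\|\varphi-F_m\varphi\|_X^2+\frac mn+\lambda\|\Lambda\|+\frac{\operatorname{tr}\Lambda}{n}\Big).$$
*The constants $c,C>0$ depend only on $L$.*

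The term $\lambda\|\Lambda\|$ is the supremum of $\|F_mAh\|_X^2$ subject to $\|F_JTh\|_X^2+\lambda\|h\|_{\mathcal H}^2\le\lambda$. It is a squared modulus of continuity of the kind used by Donoho [1994]. The trace term is the variance inherited from the first step. The regularization may be as small as a multiple of $\sqrt J/n$, although the squared error of each $\widehat T_l$ can be of order $J/n$.

### 3.2. Rates of Convergence

**Assumption 4.** *There are $0<b\le a$ and $\beta>1/2$ such that:*

*(i) $\|\varphi-F_m\varphi\|_X\le Lm^{-a}$ for all $m\in\mathcal M$.*

*(ii) $\|Th-F_mTh\|_X\le Lm^{-b}\|h\|_{\mathcal G}$ for all $m\in\mathcal M$ and $h\in\mathcal G$.*

*(iii) $|Y^*|\le1$, and for every $k\ge1$ there is a linear map $E_k:\mathcal H\to\mathcal G$ of rank at most $k$ with $\|h-E_kh\|_{\mathcal G}\le Lk^{-\beta}\|h\|_{\mathcal H}$.*

Parts (i) and (ii) are mean square versions of Assumptions 4 (iv) and 5 (i) of BMS, who take $b=a$. We start with their Lipschitz case, where part (iii) is not needed.

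**Corollary 3.2.** *Let Assumptions 1–3 and 4 (i)–(ii) hold with $\gamma=1$ and $b>a/2$. Let $m\to\infty$ with $m\log m=o(n)$, and take $J\asymp m^{a/b}$ and $\lambda=m/n$. Then*
$$\|\widehat\varphi-\varphi\|_X^2=O_p\big(m^{-2a}+m/n\big).$$
*It suffices here that Assumption 4 (ii) holds for $h\in\mathcal H$, with $\|h\|_{\mathcal H}$ on the right.*

**Remark 3.1** (Relation to BMS). Corollary 3.2 removes the last term of (1.3) and the rate condition on $\widehat g$, and it lowers the smoothness required of $T$. Two of our conditions are not stated in BMS. One is the upper eigenvalue bound in Assumption 3, which is a normalization of the basis. The other is $g\in\mathcal H$.

For standard bases the latter is weaker than what their Assumption 5 (iii) entails. That assumption forces $g$ to lie within $O(1/k)$ of the $k$-dimensional sieve, for the dimensions used. Suppose this holds for all $k$, for an orthonormal basis $\{e_j\}$ of $\mathcal G$ with $\sup_y\sum_{j\le k}e_j^2(y)\le Ck$. Summation over dyadic blocks then shows that the space with squared norm $\sum_jj^{3/2}h_j^2$ contains $g$ and has a bounded kernel. □

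For general $\gamma$, let $s=\max(a,b+\beta)$ and $k_n=n^{\gamma/(2s+\gamma)}$. Given $K\ge1$, choose
$$J\asymp n^{2/(4b+1)},\qquad \lambda=\frac{K\sqrt J+k_n}{n},\qquad m\asymp\begin{cases}n^{1/(2a+1)}&\text{if }s>a,\\ k_n&\text{if }s=a.\end{cases} \tag{3.3}$$

**Theorem 3.3.** *Let Assumptions 1–4 hold, and use (3.3) with $n$ so large that $\lambda\le1$. For every $t>0$,*
$$\mathbb P\Big(\|\widehat\varphi-\varphi\|_X^2>t\big(n^{-\frac{2a}{2a+1}}+K^\gamma n^{-\frac{4b\gamma}{4b+1}}+n^{-\frac{2s\gamma}{2s+\gamma}}\big)\Big)\le C\Big(\frac1t+\frac1K+\frac1n\Big),$$
*where $C$ depends only on $L,a,b,\beta,\gamma$ and the constants implicit in (3.3).*

A large constant $K$ gives the rate $r_n$ of (1.4) at any prescribed confidence level. If the middle term of $r_n$ is of smaller polynomial order than $r_n$, the choice $K=\log n$ gives $\|\widehat\varphi-\varphi\|_X^2=O_p(r_n)$.

## 4. Minimax Optimality

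### 4.1. The Model Class

Let $X$ take values in $[0,1]^d$ and $Y^*$ in $[-1,1]$. For $l\ge0$, consider the piecewise polynomials of a fixed degree on the dyadic cubes of side $2^{-l}$. Let $f_m$, with $m\asymp2^{ld}$, be a Lebesgue-orthonormal basis of this space. If the degree is at least $\alpha$, Hölder functions of order $\alpha$ are approximated at rate $m^{-\alpha/d}$.

Let $\nu$ be the arcsine law on $[-1,1]$. Its orthonormal polynomials are $e_0=1$ and $e_j(\cos\vartheta)=\sqrt2\cos(j\vartheta)$. For $h=\sum_jh_je_j$, put
$$\|h\|_{\mathcal H}^2=\sum_{j\ge0}(1+j)^{2\beta}h_j^2 .$$
This space has a bounded kernel because $\beta>1/2$. It satisfies Assumption 4 (iii) whenever $Y^*$ has a bounded density with respect to $\nu$, and in particular when it has a bounded Lebesgue density.

Denote by $\mathcal P=\mathcal P(a,b,\beta,\gamma,L)$ the set of laws of $(\Delta,Y^*,X)$ that satisfy Assumptions 1–4 for this sieve and this space.

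### 4.2. The Lower Bound and the Full-Data Rate

Let $\ell_n=\log\log n$ if $\gamma<1$, and $\ell_n=\log n$ if $\gamma=1$.

**Theorem 4.1.** *Let $0<b\le a$, $\beta>1/2$ and $0<\gamma\le1$, and let $L$ be sufficiently large. There is $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde\varphi}\sup_{P\in\mathcal P}\mathbb P_P\Big(\|\widetilde\varphi-\varphi\|_X^2\ge c\big(n^{-\frac{2a}{2a+1}}+\ell_n^{-2\beta}n^{-\frac{4b\gamma}{4b+1}}+n^{-\frac{2s\gamma}{2s+\gamma}}\big)\Big)\ge\frac14,$$
*where the infimum is over all estimators. The bound remains true if $\mathcal P$ is restricted to laws with $2/5\le\mathbb P(\Delta=1|Y^*)\le2/3$ under which the distribution of $Y^*$ given $X$ is $L^1$-complete.*

Theorems 3.3 and 4.1 determine the minimax exponent on $\mathcal P$ for all admissible parameters. The three terms have different origins. The first is present even if $Y^*$ is always observed. The second arises when one component of $g$ is identified only through a weak, unknown pattern in $X$. It reflects the square-root threshold for many weak instruments (Mikusheva and Sun [2022]). The third arises when many components of $g$ are poorly determined by $Tg$ but matter for $Ag$.

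Call the full-data rate *attainable* if, for each $\delta>0$, there are estimators $\widetilde\varphi_n$ and a constant $C$ with
$$\limsup_n\sup_{P\in\mathcal P}\mathbb P_P\big(\|\widetilde\varphi_n-\varphi\|_X^2>Cn^{-2a/(2a+1)}\big)\le\delta.$$

**Corollary 4.2.** *In the setting of Theorem 4.1, the full-data rate is attainable if and only if*
$$\gamma\ge\gamma^*:=\max\Big\{\frac{a(4b+1)}{2b(2a+1)},\ \frac{2as}{2as+s-a}\Big\}. \tag{4.1}$$
*If $b=a$, then $\gamma^*<1$. If $\gamma=1$, then (4.1) is equivalent to $b\ge a/2$.*

Either entry of the maximum can bind. For $a=b=\beta=1$, the first gives $\gamma^*=5/6$. For $a=b=2$ and $\beta=1$, the second gives $\gamma^*=12/13$.

**Example 4.1** (Example 2.1 continued). Suppose that $X$ has a density bounded away from zero and infinity on $[0,1]^d$, that $\eta$ is Hölder of order $\alpha$, and that $g\in\mathcal H$. Use a sieve of degree at least $\alpha$. The formulas for $Th$ and $Ag$ show that Assumption 4 holds with $a=b=\alpha/d$. Assumption 2 holds with some $\gamma\in(\gamma^*,1)$. Theorem 3.3 with $K=\log n$ gives
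$$\|\widehat\varphi-\varphi\|_X^2=O_p(n^{-2\alpha/(2\alpha+d)}).$$
None of these models satisfies Assumption 5 (iv) of BMS. □

**Remark 4.1.** Assumption 2 implies the same inequality for every smaller exponent, with a larger constant. When $\gamma^*\le1$, tuning for $\gamma^*$ therefore gives the full-data rate for all $\gamma\ge\gamma^*$. The tuning does use $a$, $b$ and $\beta$. We do not study adaptation to these indices, and we leave open the exact power of $\ell_n$ when the middle term dominates. □

## A. Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Proofs of Section 3.

In the two lemmas below, the hypotheses of Theorem 3.1 are in force and constants depend only on $L$. Put $\varrho=\sqrt J/(n\lambda)$, so that
$$\frac1{n\lambda}\le\varrho\le1,\qquad \frac J{n^2\lambda}=\varrho^2\lambda\le1. \tag{A.1}$$

Write $f=f_J$. For a deterministic operator $B$ on $\mathbb R^J$ with values in a Hilbert space, and a Hilbert-valued random variable $V$, Assumption 3 gives
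$$\mathbf E\|Bf(X)\|^2\le L\|B\|_{HS}^2,\qquad \|\mathbf E[f(X)V^*]\|_{HS}^2\le L\,\mathbf E\|V\|^2. \tag{A.2}$$
For scalar $V$, the second bound is the Cauchy–Schwarz inequality applied to $\mathbf E[u^tf(X)V]$ with $\|u\|=1$. The general case follows by summing over coordinates.

Let $K_i=\Delta_i\kappa(Y_i,\cdot)\in\mathcal H$ and $W_i=(1-\Delta_ig(Y_i),-K_i)\in\mathbb R\oplus\mathcal H$. Both have bounded norms. Define
$$T_J=\mathbf E[f(X_1)K_1^*],\qquad G=(T_J^*T_J+\lambda)^{-1},\qquad \Gamma=GT_J^*,\qquad \Pi=I-T_J\Gamma .$$
Then $0\le\Pi\le I$, $\Gamma\Gamma^*\le G$ and $\lambda G^2\le G$. Since $\|T_J\|_{HS}\le L$ by (A.2), we also have
$$\|\Gamma\|^2\le1/\lambda,\qquad \|\Gamma\|_{HS}^2\le\min(J/\lambda,\ L^2/\lambda^2). \tag{A.3}$$

For $l=1,2$, put $Z_l=\widehat T_l-T_J$ and $\xi_l=n^{-1}\sum_{i\in I_l}f(X_i)(1-\Delta_ig(Y_i))$. Both have mean zero. Define operators from $\mathbb R\oplus\mathcal H$ to $\mathbb R^J$ by
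$$\widetilde Z_l(t,v)=t\xi_l-Z_lv,\qquad \Xi_l=\widetilde Z_l-Z_l\Gamma\widetilde Z_l .$$

**Lemma A.1.** *For $l=1,2$ and every deterministic $B$,*
$$\mathbf E\|B\Xi_l\|_{HS}^2\le C\big(\|B\|_{HS}^2/n+\varrho^2\lambda\|B\|^2\big). \tag{A.4}$$
*Moreover,*
$$\mathbf E\|\Gamma Z_l\Gamma\widetilde Z_l\|^2\le C\varrho^2,\qquad \mathbf E\|\Xi_1^*\Pi\,\Xi_2\|^2\le C\varrho^2\lambda^2. \tag{A.5}$$

*Proof.* Let $\zeta_i=f(X_i)K_i^*$ and $\eta_i=f(X_i)W_i^*$, and denote centering by a bar. Then $Z_l$ and $\widetilde Z_l$ are the averages of $\bar\zeta_i$ and $\bar\eta_i$ over $I_l$. By (A.2), $\mathbf E\|B\widetilde Z_l\|_{HS}^2\le C\|B\|_{HS}^2/n$.

Decompose $Z_l\Gamma\widetilde Z_l=D+R_l$, where $D=n^{-1}\mathbf E[\bar\zeta_1\Gamma\bar\eta_1]$ and
$$R_l=\frac1{n^2}\sum_{i\ne j}\bar\zeta_i\Gamma\bar\eta_j+\frac1{n^2}\sum_i\big(\bar\zeta_i\Gamma\bar\eta_i-nD\big).$$
Since $\mathbf E\bar\eta_1=0$, we have $nD=\mathbf E[f(X_1)V^*]$ with $V=\bar\eta_1^*\Gamma^*K_1$. Here $\|V\|^2\le CJ/\lambda$, so (A.2) yields
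$$\|D\|_{HS}^2\le CJ/(n^2\lambda)=C\varrho^2\lambda .$$

In the first sum in $R_l$, terms belonging to different unordered pairs are uncorrelated. Centering in either of two independent variables reduces the second moment. Hence
$$\mathbf E\|B\bar\zeta_1\Gamma\bar\eta_2\|_{HS}^2\le C\,\mathbf E\big[\|Bf(X_1)\|^2\,(f(X_2)^t\Gamma^*K_1)^2\big]\le C\|B\|_{HS}^2/\lambda ,$$
where we integrated over $X_2$ first. The terms of the second sum are independent and centered. Since $\|\Gamma\bar\eta_1\|^2\le CJ/\lambda$, they are controlled by
$$\mathbf E\|B\bar\zeta_1\Gamma\bar\eta_1\|_{HS}^2\le CJ\|B\|_{HS}^2/\lambda .$$
Together with (A.1), these bounds give
$$\mathbf E\|BR_l\|_{HS}^2\le C\|B\|_{HS}^2\Big(\frac1{n^2\lambda}+\frac J{n^3\lambda}\Big)\le \frac{C\|B\|_{HS}^2}{n}. \tag{A.6}$$
As $\Xi_l=(\widetilde Z_l-R_l)-D$, this proves (A.4).

Next take $B=\Gamma$ in the first inequality of (A.6). Using (A.3),
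$$\mathbf E\|\Gamma(D+R_l)\|^2\le C\Big(\varrho^2+\frac J\lambda\cdot\frac1{n^2\lambda}+\frac1{\lambda^2}\cdot\frac J{n^3\lambda}\Big)\le C\varrho^2 .$$

Finally, (A.4) with $B=I$ gives $\mathbf E\|\Xi_1\|_{HS}^2\le CJ/n$. Conditioning on the first subsample, we obtain
$$\mathbf E\|\Xi_1^*\Pi(\widetilde Z_2-R_2)\|_{HS}^2\le Cn^{-1}\mathbf E\|\Xi_1\|_{HS}^2\le C\varrho^2\lambda^2 .$$
For the remaining part, take adjoints and apply (A.4) with $B=D^*\Pi$:
$$\mathbf E\|\Xi_1^*\Pi D\|_{HS}^2\le C(\varrho^2\lambda/n+\varrho^4\lambda^2)\le C\varrho^2\lambda^2 .$$
This proves (A.5). □

**Lemma A.2.** *There is an event $\Omega_0$, determined by the first two subsamples, with $\mathbb P(\Omega_0^c)\le C\varrho$, on which the inverse in (3.1) exists. For every deterministic Hilbert–Schmidt operator $B$ on $\mathcal H$,*
$$\mathbf E\big[\|B(\widehat g-g)\|^2\mathbb 1_{\Omega_0}\big]\le C\big(\lambda\|BGB^*\|+n^{-1}\operatorname{tr}(BGB^*)\big).$$

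*Proof.* Put $H_l=\Gamma Z_l$. These operators need not be small, but their squares are. Let $\Omega_0$ be the event on which
$$\max_{l=1,2}\|\Gamma Z_l\Gamma\widetilde Z_l\|\le\tfrac12,\qquad \|\Xi_1^*\Pi\,\Xi_2\|\le\tfrac\lambda8,\qquad \|H_1^*g\|\le L .$$
We have $\mathbf E\|H_1^*g\|^2\le C\|\Gamma^*g\|^2/n\le C/(n\lambda)$. Markov's inequality and (A.5) thus give $\mathbb P(\Omega_0^c)\le C\varrho$. From now on we work on $\Omega_0$, where $\|H_l^2\|\le1/2$ and $\|H_2\Gamma\xi_2\|\le1/2$.

Let $t\in\{0,1\}$, and let $h$ be any solution of
$$(\widehat T_1^*\widehat T_2+\lambda)h=t(\widehat T_1^*\xi_2-\lambda g). \tag{A.7}$$
Set $w=t\xi_2-Z_2h$ and $z=Z_1^*(w-T_Jh)-t\lambda g$. Then (A.7) reads
$$h=\Gamma w+Gz. \tag{A.8}$$

We first express $w$ through $\Xi_2$. By (A.8),
$$(I+H_2)(h-t\Gamma\xi_2)=Gz-tH_2\Gamma\xi_2 .$$
Hence $h=t\Gamma\xi_2+(I-H_2)v$, where $v=(I-H_2^2)^{-1}(Gz-tH_2\Gamma\xi_2)$. Inserting this in the definition of $w$ gives
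$$w=\Xi_2(t,v),\qquad \|v\|\le2\|z\|/\lambda+t. \tag{A.9}$$

We next bound $z$. By (A.8), $w-T_Jh=\Pi w-\Gamma^*z$, so $(I+H_1^*)z=Z_1^*\Pi w-t\lambda g$. Multiplication by $I-H_1^*$ gives
$$\big(I-(H_1^*)^2\big)z=(Z_1-Z_1\Gamma Z_1)^*\Pi w-t\lambda(g-H_1^*g).$$
Up to sign, $Z_1-Z_1\Gamma Z_1$ is the restriction of $\Xi_1$ to $\mathcal H$. By (A.9), therefore,
$$\|z\|\le\tfrac\lambda4(t+\|v\|)+4t\lambda L\le\tfrac12\|z\|+t\lambda(\tfrac12+4L).$$
It follows that $\|z\|\le Ct\lambda$ and $\|v\|\le Ct$.

For $t=0$ we obtain $z=0$, $w=0$ and $h=0$. Thus $\widehat T_1^*\widehat T_2+\lambda$ is injective. It is a finite rank perturbation of $\lambda I$, so it is invertible.

For $t=1$, the solution of (A.7) is $h=\widehat g-g$. By (A.8) and (A.9),
$$\|B(\widehat g-g)\|^2\le C\big(\|B\Gamma\Xi_2\|^2+\lambda^2\|BG\|^2\big).$$
The claim follows from (A.4), $\Gamma\Gamma^*\le G$ and $\lambda G^2\le G$. □

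**Proof of Theorem 3.1.** We use the decomposition
$$\widehat\varphi-\varphi=(\widehat\varphi-F_mA\widehat g)+F_mA(\widehat g-g)+(F_m\varphi-\varphi).$$

Consider the second term. Assumption 3 gives $\|F_JTh\|_X^2\le L\|T_Jh\|^2$, and hence $G\le L(T^*F_JT+\lambda)^{-1}$. By Lemma A.2 with $B=F_mA$, its second moment on $\Omega_0$ is at most $C(\lambda\|\Lambda\|+\operatorname{tr}\Lambda/n)$.

Consider the first term. The operator $B_0h=Yh(Y)$, with values in $L^2(\mathbb P)$, satisfies $\|B_0\|_{HS}^2\le L^2$. Lemma A.2 and (A.1) imply $\mathbf E[\|B_0\widehat g\|^2\mathbb 1_{\Omega_0}]\le C$.

Let $\widehat Q=n^{-1}\sum_{i\in I_3}f_m(X_i)f_m(X_i)^t$ and $\Omega_1=\{\lambda_{\min}(\widehat Q)\ge1/(2L)\}$. We use the matrix Chernoff bound (Tropp [2012, Theorem 1.1]). It states that a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, whose mean has smallest eigenvalue $\mu$, has smallest eigenvalue below $\mu/2$ with probability at most $me^{-\mu/(8R)}$. Thus $\mathbb P(\Omega_1^c)\le me^{-n/(8L^2m)}$.

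Condition on the first two subsamples, and write $F_mA\widehat g=f_m^t\theta$. On $\Omega_1$,
$$\|\widehat\varphi-F_mA\widehat g\|_X^2\le C\Big\|\frac1n\sum_{i\in I_3}f_m(X_i)\big(Y_i\widehat g(Y_i)-f_m(X_i)^t\theta\big)\Big\|^2 .$$
The summands are independent and centered, because $f_m(X)^t\theta$ is the least squares projection of $Y\widehat g(Y)$. The conditional mean of the right side is therefore at most $C(m/n)\|B_0\widehat g\|^2$. Taking $\Omega=\Omega_0\cap\Omega_1$ completes the proof. □

**Proof of Corollary 3.2.** For any $\gamma$, Assumption 2 and the inequality $x^\gamma y^{1-\gamma}\le x+y$ give
$$\|Ah\|_X^2\le L^2\lambda^{\gamma-1}\big(\|Th\|_X^2+\lambda\|h\|_{\mathcal H}^2\big).$$
Assumption 4 (ii), even in its weaker form, gives $\|Th\|_X^2\le\|F_JTh\|_X^2+CJ^{-2b}\|h\|_{\mathcal H}^2$. Hence
$$\|\Lambda\|\le C\lambda^{\gamma-1}(1+J^{-2b}/\lambda),\qquad \operatorname{tr}\Lambda\le m\|\Lambda\|. \tag{A.10}$$
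With $\gamma=1$, $\lambda=m/n$ and $J\asymp m^{a/b}$, the bound in Theorem 3.1 is at most $C(m^{-2a}+m/n)$. Moreover, $\sqrt J/(n\lambda)\asymp m^{a/(2b)-1}\to0$ and $me^{-cn/m}\to0$. □

**Proof of Theorem 3.3.** The choice (3.3) gives
$$J^{-2b}\le C\lambda,\qquad k_n/n\le\lambda,\qquad k_n^{-2s}=(k_n/n)^\gamma\le\lambda^\gamma .$$
By (A.10), $\lambda\|\Lambda\|\le C\lambda^\gamma$.

If $s=a$, then $m\asymp k_n$. Hence $m^{-2a}$, $m/n$ and $\operatorname{tr}\Lambda/n$ are all at most $C\lambda^\gamma$.

If $s>a$, then $s=b+\beta$. Let $\iota:\mathcal H\to\mathcal G$ be the inclusion. For $j\in\mathcal M$, the operator $(T-F_jT)M(\iota-E_j)$ has norm at most $L^2j^{-s}$, and it differs from $A$ by an operator of rank at most $2j$. So the $j$-th singular value of $A$ is at most $Cj^{-s}$ for all $j$. Since $\Lambda\le\lambda^{-1}F_mAA^*F_m$ and $2s>1$,
$$\frac{\operatorname{tr}\Lambda}n\le\frac Cn\sum_{j\ge1}\min\Big(\lambda^{\gamma-1},\frac{j^{-2s}}\lambda\Big)\le C\,\frac{k_n}{n\lambda}\big(\lambda^\gamma+k_n^{-2s}\big)\le C\lambda^\gamma .$$

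In both cases the bound of Theorem 3.1 is at most $C(n^{-2a/(2a+1)}+\lambda^\gamma)$, where
$$\lambda\asymp Kn^{-4b/(4b+1)}+n^{-2s/(2s+\gamma)} .$$
Since $m\le Cn^{1/(2a+1)}$, we have $\mathbb P(\Omega^c)\le C(1/K+1/n)$. Markov's inequality gives the result. □

### A.2. Proofs of Section 4.

Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm on $[0,1]^d$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $S_l$ denote averaging over the dyadic cubes of side $2^{-l}$. Its range lies in the sieve space at level $l$. The Chebyshev polynomials satisfy
$$Me_0=\frac{e_1}{\sqrt2},\qquad Me_1=\frac{e_0}{\sqrt2}+\frac{e_2}2,\qquad Me_j=\frac{e_{j-1}+e_{j+1}}2\quad(j\ge2). \tag{A.11}$$

All our hypotheses come from one construction. Let $U_0=1,U_1,U_2,\ldots$ be mutually orthogonal functions on $[0,1]^d$, with square summable norms $\sigma_j=\|U_j\|_2>0$. Put
$$q(y,x)=\frac12\sum_{j\ge0}e_j(y)U_j(x),\qquad g=2+\sum_{j\ge1}g_je_j,$$
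where the second sum is finite.

**Lemma A.3.** *Suppose that:*

*(a) $|2q-1|\le1/2$, $|g-2|\le1/2$ and $\|g-2\|_{\mathcal H}\le1$.*

*(b) $\sigma_i\le C\sigma_j^\gamma(1+j)^{\beta(1-\gamma)}$ whenever $|i-j|=1$.*

*(c) For each $l$, the functions $U_j-S_lU_j$, $j\ge1$, are mutually orthogonal, with norms at most $C2^{-ldb}$.*

*Let $(Y^*,X)$ have density $qg$ with respect to $\nu\otimes dx$, and let $\mathbb P(\Delta=1|Y^*,X)=1/g(Y^*)$. This law satisfies Assumptions 1–3 and 4 (ii)–(iii), with $L$ depending only on $C$ and the fixed parameters. It also has the two additional properties in Theorem 4.1. The density $p$ of $X$ lies in $[3/4,5/4]$, and*
$$p=1+\frac12\sum_{j\ge1}g_jU_j,\qquad p\varphi=\frac12\sum_{j\ge0}(Mg)_jU_j. \tag{A.12}$$

*Proof.* We have $\int q\,d\nu=\int q\,dx=1/2$. Hence $qg$ is a probability density, $|p-1|\le1/4$, and $\|h\|_{\mathcal G}^2=\|h\|_\nu^2/2$. This gives Assumptions 1, 3 and 4 (iii). The bounds on the selection probability follow from (a).

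Let $v_h=\int qh\,d\nu=\frac12\sum_jh_jU_j$. Then $p=v_g$ and $Th=v_h/p$. This proves (A.12) and shows that $\|Th\|_X^2\asymp\sum_j\sigma_j^2h_j^2$. By (A.11), (b) and Hölder's inequality,
$$\|Ah\|_X^2\le C\sum_j(\sigma_j^2h_j^2)^\gamma\big((1+j)^{2\beta}h_j^2\big)^{1-\gamma}\le C\|Th\|_X^{2\gamma}\|h\|_{\mathcal H}^{2-2\gamma}.$$
This is Assumption 2.

By (c), $\|v_h-S_lv_h\|_2\le C2^{-ldb}\|h\|_\nu$, and this applies also to $p=v_g$. Since $|v_h|\le\|h\|_\nu$,
$$\Big\|\frac{v_h}p-\frac{S_lv_h}{S_lp}\Big\|_2\le C\|v_h-S_lv_h\|_2+C\|h\|_\nu\|p-S_lp\|_2\le C2^{-ldb}\|h\|_{\mathcal G}.$$
The function $S_lv_h/S_lp$ lies in the sieve space, so Assumption 4 (ii) holds.

Finally, let $\phi(Y^*)$ be integrable with $\mathbf E[\phi(Y^*)|X]=0$. Integrating $\int qg\phi\,d\nu=0$ against $U_j$ gives $\sigma_j^2\int e_jg\phi\,d\nu=0$ for every $j$. Hence $\phi=0$ almost everywhere. □

The observed data have density $q$ on $\{\Delta=1\}$ and $p-1/2$ on $\{\Delta=0\}$. Both are at least $1/4$. For two laws of this form, the Kullback–Leibler divergence of the whole sample therefore satisfies
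$$\mathrm{KL}\le12n\big(\|q-q'\|_{L^2(\nu\otimes dx)}^2+\|p-p'\|_2^2\big). \tag{A.13}$$

We also use the following form of Fano's inequality, obtained from Theorem 2.5 and Lemma 2.9 of Tsybakov [2009]. Let laws be indexed by $\omega\in\{\pm1\}^N$, with $N$ large, and let $d_H$ be the Hamming distance. Suppose that all pairs satisfy
$$\|\varphi_\omega-\varphi_{\omega'}\|_2^2\ge\delta^2d_H(\omega,\omega')/N,\qquad \mathrm{KL}\le N/200. \tag{A.14}$$
Then every estimator has $\|\widetilde\varphi-\varphi_\omega\|_2^2\ge\delta^2/32$ with probability at least $1/2$ under some $\omega$.

**Proof of Theorem 4.1.** It suffices to establish each of the three terms separately. We may use the loss $\|\cdot\|_2^2$, because $p\ge3/4$. In each step we first fix a small $c_0>0$ and then a small $c_1\in(0,1]$. The constants $c,C$ may depend on $c_0$, but not on $c_1$ or $n$.

Let $\chi=\mathbb 1\{x_1<1/2\}$ and $\rho_j(x)=(-1)^{\lfloor2^{j+1}x_1\rfloor}$. At a level $l\ge1$, the set $\{\chi=0\}$ consists of $N=2^{ld-1}$ cubes. Regard $\omega\in\{\pm1\}^N$ as a function that is constant on each of them, and put
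$$u_\omega=(1-\chi)\,\omega\,\rho_l .$$
The functions $1$, $u_\omega$ and $\chi\rho_j$, $j\ge1$, are mutually orthogonal. The operator $S_i$ annihilates $\chi\rho_j$ if $i\le j$ and fixes it otherwise. It annihilates $u_\omega$ if $i\le l$ and fixes it otherwise.

**Step 1.** Choose $2^{ld}\asymp n^{1/(2a+1)}$ and $\epsilon=c_12^{-lda}$. Let $g=2$ and
$$U_j=c_02^{-jda}\chi\rho_j+\mathbb 1\{j=1\}\,\epsilon u_\omega,\qquad j\ge1.$$
Condition (a) holds for small $c_0$ and large $n$. Condition (b) holds because $\sigma_j\asymp2^{-jda}$. Condition (c) holds with $a$ in place of $b$.

Here $p=1$ and $\varphi_\omega=U_1/\sqrt2$, so Assumption 4 (i) holds as well. Further,
$$\|\varphi_\omega-\varphi_{\omega'}\|_2^2=\epsilon^2d_H(\omega,\omega')/N,\qquad \mathrm{KL}\le Cn\epsilon^2\le Cc_1^2N.$$
For small $c_1$, (A.14) gives a lower bound of order $\epsilon^2\asymp n^{-2a/(2a+1)}$. The same argument applies when $Y^*$ is always observed, since $(Y^*,X)$ has density $2q\ge1/2$.

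**Step 2.** We use a mixture over signs, as in nonparametric testing (Ingster and Suslina [2003]). Choose $2^{ld}\asymp n^{2/(4b+1)}$ and $\epsilon=c_12^{-ldb}$. Put $w_j=\gamma^{-j}$ if $\gamma<1$, and $w_j=j$ if $\gamma=1$. Let $t_0=da\log2$, and let $k$ be the largest index with $t_0w_k\le\log(c_0/\epsilon)$. Define
$$t=\log(c_0/\epsilon)/w_k,\qquad \varsigma_j=c_0e^{-tw_j}.$$
Then $t_0\le t\le t_0\max(2,1/\gamma)$ and $k\asymp\ell_n$ for large $n$. Moreover,
$$\varsigma_k=\epsilon,\qquad \varsigma_1\ge c,\qquad \varsigma_j\le C2^{-jda},\qquad \varsigma_{j-1}\asymp\varsigma_j^\gamma\quad(j\ge2). \tag{A.15}$$

With $\theta=(1+k)^{-\beta}/4$, take
$$U_k=\epsilon u_\omega,\qquad U_j=\varsigma_j\chi\rho_j\quad(j\ge1,\ j\ne k),\qquad g_\pm=2\pm\theta e_k .$$
Condition (a) holds for small $c_0$, because $\sum_je^{-t_0w_j}<\infty$. Conditions (b) and (c) follow from (A.15) and $\epsilon\le2^{-ldb}$.

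By (A.12), $p=1\pm\theta U_k/2$, and $p\varphi$ is a combination of $U_1$, $U_{k-1}$ and $U_{k+1}$. This combination vanishes wherever $p\ne1$. Hence
$$\varphi_\pm=\frac{U_1}{\sqrt2}\pm\frac\theta4(U_{k-1}+U_{k+1}).$$
These two functions do not depend on $\omega$. By (A.15), they satisfy Assumption 4 (i), and
$$\|\varphi_+-\varphi_-\|_2^2\ge c\,\theta^2\epsilon^{2\gamma}\asymp\ell_n^{-2\beta}n^{-4b\gamma/(4b+1)}. \tag{A.16}$$

Let $P_0$ be the law of one observation when $U_k$ is replaced by zero. It is the same for both signs. The likelihood ratio of one observation with respect to $P_0$ is
$$\mathcal L_{\pm,\omega}=1+\epsilon u_\omega(X)\big(\Delta e_k(Y)\pm(1-\Delta)\theta\big),$$
and
$$\mathbf E_0[\mathcal L_{\pm,\omega}\mathcal L_{\pm,\omega'}]=1+\frac{\epsilon^2(1+\theta^2)}{4N}\,\omega^t\omega' .$$
Let $\bar P_\pm$ be the law of the whole sample, mixed uniformly over $\omega$. The inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ give
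$$\mathbf E_0\big[(d\bar P_\pm/dP_0^{3n})^2\big]\le\exp\Big(\frac{9n^2\epsilon^4}{8N}\Big)\le\exp(Cc_1^4).$$
For small $c_1$, both mixtures are within $1/4$ of $P_0^{3n}$ in total variation. They are thus within $1/2$ of each other, and any test between them errs with probability at least $1/4$ under one of them. Apply this to the test that selects whichever of $\varphi_\pm$ is closer to $\widetilde\varphi$. Then (A.16) gives the second term.

**Step 3.** If $\gamma=1$, the third term is at most the first. If $s-\beta\le1/2$, then $b\le1/2<\beta$, so $s>2b\gamma$ and the third term is polynomially smaller than the second. We may therefore assume that $\gamma<1$ and $s-\beta>1/2$.

Let $\psi_0=1,\psi_1,\ldots$ be the Walsh functions on $[0,1]^d$. They are orthonormal and take values $\pm1$. Order them so that the first $2^{ld}$ span the range of $S_l$ for each $l$. For $j\ge1$, put $U_j=\pm\varsigma_j\psi_j$, where now
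$$\varsigma_j=\begin{cases}c_0\,j^{\beta-s}&j\text{ even},\\ c_0\,j^{\beta-s/\gamma}&j\text{ odd}.\end{cases}$$

The signs are chosen by the argument of Salem and Zygmund [1954]. The block sum $\sum_{2^i\le j<2^{i+1}}e_j(\cos\vartheta)U_j(x)$ is constant in $x$ on each of $O(2^i)$ cubes. In $\vartheta$ it is a trigonometric polynomial of degree below $2^{i+1}$. By Bernstein's inequality, its supremum is at most twice its maximum over a fixed set of $O(4^i)$ points. Hoeffding's inequality and a union bound then provide signs for which this supremum is at most
$$C_d\,c_0\sqrt{i+1}\;2^{i(1/2+\beta-s)},$$
with $C_d$ depending only on $d$. These bounds are summable in $i$, so $|2q-1|\le1/2$ for small $c_0$.

For $j\ge1$ we have $\varsigma_j^\gamma j^{\beta(1-\gamma)}\ge cj^{\beta-s}$, which gives (b). Condition (c) holds because $s-\beta\ge b$.

Let $k\asymp n^{\gamma/(2s+\gamma)}$, and let $I$ be the set of indices $j\in[k,2k)$ with $j\equiv1\pmod4$. Put $N=|I|\asymp k$ and $\theta=c_1k^{-\beta-1/2}$. For $\omega\in\{\pm1\}^I$, define
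$$g_\omega=2+\theta\sum_{j\in I}\omega_je_j .$$
For small $c_1$, the rest of (a) holds. By (A.12),
$$p_\omega=1+\frac\theta2\sum_{j\in I}\omega_jU_j,\qquad p_\omega\varphi_\omega=\frac{U_1}{\sqrt2}+\frac\theta4\sum_{j\in I}\omega_j(U_{j-1}+U_{j+1}).$$
The indices $j\pm1$ appearing here are even and distinct.

We now verify Assumption 4 (i). Since $|\varphi_\omega|\le1$,
$$\|\varphi_\omega-U_1/\sqrt2\|_2\le\|p_\omega\varphi_\omega-U_1/\sqrt2\|_2+\|p_\omega-1\|_2\le Ck^{-s}.$$
Also $S_1U_1=U_1$, and $S_l\varphi_\omega=\varphi_\omega$ once $2^{ld}>2k$. As $s\ge a$, it follows that $\|\varphi_\omega-S_l\varphi_\omega\|_2\le C2^{-lda}$ for all $l$.

For the separation, use the identity
$$p_\omega(\varphi_\omega-\varphi_{\omega'})=(p_\omega\varphi_\omega-p_{\omega'}\varphi_{\omega'})-\varphi_{\omega'}(p_\omega-p_{\omega'}).$$
It gives
$$\|\varphi_\omega-\varphi_{\omega'}\|_2\ge\theta\sqrt{d_H(\omega,\omega')}\,\big(ck^{\beta-s}-Ck^{\beta-s/\gamma}\big).$$
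The subtracted term is negligible because $\gamma<1$. So the first part of (A.14) holds for large $n$ with $\delta^2=c\,c_1^2k^{-2s}$.

The function $q$ does not depend on $\omega$, and (A.13) yields
$$\mathrm{KL}\le Cn\theta^2Nk^{2\beta-2s/\gamma}=Cc_1^2N\,nk^{-1-2s/\gamma}\le Cc_1^2N .$$
For small $c_1$, we obtain a lower bound of order $k^{-2s}\asymp n^{-2s\gamma/(2s+\gamma)}$. □

**Proof of Corollary 4.2.** Condition (4.1) is equivalent to
$$\min\Big(\frac{4b\gamma}{4b+1},\ \frac{2s\gamma}{2s+\gamma}\Big)\ge\frac{2a}{2a+1}.$$
If it holds, apply Theorem 3.3 with large constants $K$ and $t$. If it fails, the lower bound of Theorem 4.1 exceeds the full-data rate by a positive power of $n$.

The first entry in (4.1) is at most one exactly when $a\le2b$, and the second is always at most one. If $b=a$, then $s=a+\beta>a$, and both entries are strictly below one. □
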